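# The Competitive Ratio of Tapered Hierarchical Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hierarchical radial basis function (HRBF) network is grown in one coarse-to-fine sweep, by placing Gaussians on grids wherever the residual is large. Its size is compared here, target by target, with that of the smallest Gaussian network with free centers and widths. The target is bounded by one and given on all of $\mathbb R^D$. The growth rule is a variant of the original one, with a maximum-norm test, wider fields, and weights tapered at the border of each refined region. Suppose that $q$ layers are used per octave, and that some network of $N$ Gaussians, with amplitudes at most $e^L$ and widths in a prescribed range, has uniform error at most $c\varepsilon/q^{D+1}$. It is proved that the growth stops with uniform error at most $\varepsilon$ after inserting at most $NL^{D-1}2^{D\sqrt{\log_2(1/\varepsilon)/q}}$ units, up to logarithmic factors. The bound is attained whenever $L$ is at most $N$ and exceeds a power of the logarithms involved. In particular, with logarithmically many layers per octave, local growth is within logarithmic factors of every such network with polynomially bounded amplitudes. The factor $L^{D-1}$ is shown to be the exact saving that large, canceling amplitudes can produce.**

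***Index Terms*—Adaptive approximation, competitive ratio, multiscale reconstruction, radial basis function (RBF) networks, weight size.**

## I. Introduction

GAUSSIAN networks can be fitted in two very different ways. One may search over all centers, widths, and weights, which gives the fewest units but is a nonconvex problem. Or one may follow the HRBF construction of Ferrari, Maggioni, and Borghese [1]. There the centers lie on a stack of grids, each weight is a local mean of the residual, and no decision is ever revised. Experiments in [1] indicate that this construction competes well with wavelet multiresolution analysis (MRA). The same paper concedes that slower methods use fewer units, and it leaves open how many units are lost by working locally.

The existing theory does not answer this question. Residual correction goes back at least to Floater and Iske [2], and its linear versions with local averages are analyzed in [3]–[5]. Recent convergence estimates for adaptive multilevel kernel schemes [6], [7] concern targets of Sobolev smoothness. Kyriazis and Petrushev [8] and Hangelbroek and Ron [9] proved that Gaussian networks attain the wavelet rates on smoothness classes. A rate for a class, however, does not compare a method with the best network for a given target. Nor can that network simply be traded for proportionally many wavelets, since the corresponding Bernstein inequality fails in general [10]. Its size is known asymptotically for piecewise analytic targets on an interval [11]. Guarantees for individual targets are known for tree approximation, where the competitor is another tree [12]. They are also known for univariate mixture densities, through the observation that a Gaussian is close to a piecewise polynomial with few parameters [13].

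We determine here, up to logarithmic factors, the worst-case ratio between the size of a tapered HRBF network and that of a somewhat more accurate free Gaussian network. The ratio is

$$L^{D-1}\;2^{D\sqrt{\log_2(1/\varepsilon)/q}},$$

where $\varepsilon$ is the uniform tolerance on $\mathbb R^D$, $q$ is the number of layers per octave, and $e^L$ bounds the amplitudes of the competitor. The parameter ranges are given in Theorems 1 and 4. No smoothness is assumed of the target.

The second factor is the price of using plain local means as weights. It grows more slowly than any power of $1/\varepsilon$ when the scale is halved at each layer, and it disappears when the scale decreases slowly. The first factor is the price of avoiding large amplitudes, and no construction with small amplitudes can escape it.

Section II defines the network. Section III proves the upper bound, which rests on a local linearization of the growth rule and on a count of the places where a free network can carry fine detail. Section IV gives targets for which the bound is attained. The scope of the results is discussed in Section V, and Section VI concludes. A stability estimate is proved in the Appendix.

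## II. Tapered HRBF Networks

The symbol $\|\cdot\|$ denotes the supremum norm and the induced operator norm. For a convolution, the latter is the total variation of the kernel. The target is a Borel function $f:\mathbb R^D\to\mathbb R$ with $\|f\|\le1$.

The construction has three parameters:

- an integer $k\ge k_0(D)$, which plays the role of the logarithm of the problem size;
- a tolerance $\varepsilon=2^{-\ell}$, with $6\le\ell\le k$;
- an integer $q$, with $1\le q\le k$.

The positive constants $c$ and $C$ depend only on $D$ and may change from line to line. A quantity is *negligible* if its modulus is at most $C\exp(-ck^{3/2})$. A negligible quantity remains so when multiplied by $2^{Ck}$. The number $k_0$ is always taken large enough.

### A. Parameters of a Single Layer

Let $g(x;\sigma)=(\pi\sigma^2)^{-D/2}\exp(-|x|^2/\sigma^2)$. Layer $j$ has scale and grid spacing

$$\sigma_j=2^{k-j/q},\qquad \Delta x_j=\sigma_j/k,\qquad 0\le j\le J:=5kq. \tag{1}$$

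Its nodes are the points $z\in\Delta x_j\mathbb Z^D$. The local mean of a bounded function $r$ at $z$ is

$$\hat r(z)=\frac{\int_{|x-z|\le k\sigma_j}r(x)\,g(x-z;\sigma_j)\,dx}{\int_{|x-z|\le k\sigma_j}g(x-z;\sigma_j)\,dx}. \tag{2}$$

A completely filled layer would output $Q_jr=\Delta x_j^D\sum_z\hat r(z)\,g(\cdot-z;\sigma_j)$.

Let $G_j$ be convolution with $g(\cdot;\sqrt2\sigma_j)$. Its Fourier multiplier is $\exp(-\sigma_j^2|\xi|^2/2)$. We have

$$g(x-z;\sigma)\,g(z-y;\sigma)=g(x-y;\sqrt2\sigma)\;g\!\left(z-\tfrac{x+y}2;\tfrac{\sigma}{\sqrt2}\right).$$

By Poisson summation, the sum of the last factor over the nodes, multiplied by $\Delta x_j^D$, is $1+O(e^{-ck^2})$. The truncation in (2) also costs $O(e^{-ck^2})$. Hence

$$\|Q_j-G_j\|\ \text{ is negligible.} \tag{3}$$

### B. Growing the Hierarchy

Put $r_0=f$ and $R=k^{D+7}$. For $j=0,\dots,J-1$, define

$$\varepsilon_j=\frac\varepsilon2\Big(1+\frac jJ\Big),\qquad V_j=\{x:|r_j(x)|>\varepsilon_j\}, \tag{4}$$

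$$\chi_j(x)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{\operatorname{dist}(x,V_j)}{R\sigma_j}\Big\}\Big\}, \tag{5}$$

$$a_j=\Delta x_j^D\sum_z\chi_j(z)\,\hat r_j(z)\,g(\cdot-z;\sigma_j),\qquad r_{j+1}=r_j-a_j. \tag{6}$$

Definition (4) is also used for $j=J$. A unit is *inserted* at $z$ when $\chi_j(z)>0$, and the *size* of the network is the total number of inserted units. If $V_j$ is empty, then $\chi_j=0$, nothing more is inserted, and we say that the growth *stops*. The output $\sum_{i<j}a_i$ is then within $\varepsilon$ of $f$ everywhere.

As in [1], each layer is computed once, node by node, from nearby values of the residual. The choice $q=1$ is the halving of [1]. There are three further differences from the original rule:

1. The test uses the maximum of the residual rather than its mean, which would overlook a narrow peak.
2. The weights fade out at the border of the refined region, and the threshold rises slowly.
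3. The overlap $\sigma_j/\Delta x_j$ and the relative radii of the fields are powers of $k$ rather than constants.

## III. Comparison With Free Gaussian Networks

### A. The Size Estimate

*Definition 1:* A *network of type* $(N,L)$, with $L\ge1$, is a function

$$s(x)=\sum_{i=1}^Nw_i\exp\!\big(-|x-x_i|^2/\tau_i^2\big),\qquad |w_i|\le e^L, \tag{7}$$

with real amplitudes $w_i$, centers $x_i\in\mathbb R^D$, and widths $\tau_i>0$. It is *admissible* if $N\le2^k$, $L\le2^k$, and $2^{-k}\le\tau_i\le1$ for all $i$.

No separation of the centers or of the widths is required.

*Theorem 1:* There is $c_0=c_0(D)>0$ with the following property. If some admissible network $s$ of type $(N,L)$ satisfies

$$\|f-s\|\le c_0\,\varepsilon/q^{D+1}, \tag{8}$$

then the growth (4)–(6) stops, the error is at most $\varepsilon$, and the size is at most

$$k^C\,N\,L^{D-1}\,2^{D\sqrt{\ell/q}}. \tag{9}$$

In the normalization (7), the amplitudes of the output are at most $Cq$.

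The construction does not use $s$, $N$, or $L$, so (9) holds for the best competitor. The proof is completed in Section III-E.

Fine detail will be measured with a low-pass filter. Call a compactly supported function $a$ *Gevrey* if $\|a^{(n)}\|\le C^{n+1}(n!)^2$ for all $n$. Cutoff functions of this class exist, and their Fourier transforms are $O(e^{-c\sqrt{|t|}})$. Fix $K$ on $\mathbb R$ whose Fourier transform is an even Gevrey function with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $P_h$ be convolution with $\prod_{d=1}^Dh^{-1}K(x_d/h)$.

The norm $\|P\|:=\|P_h\|$ does not depend on $h$, and the kernel has negligible variation outside the ball of radius $k^3h$. Integrating the tail of a Fourier transform gives

$$\big\|(I-P_h)\,e^{-|\cdot|^2/\tau^2}\big\|\le C\exp\!\big(-\tau^2/(8h^2)\big). \tag{10}$$

If $v$ is bounded, with spectrum in $[-2/h,2/h]^D$, Bernstein's inequality gives

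$$\|(I-G_j)v\|\le\tfrac12\sigma_j^2\|\nabla^2v\|\le2D(\sigma_j/h)^2\|v\|. \tag{11}$$

We also use a standard consequence of the Cauchy–Schwarz inequality:

$$\text{the operator with multiplier }\mu\text{ has norm at most }C\|\mu\|_{H^D(\mathbb R^D)}. \tag{12}$$

### B. The Growth Is Locally Linear

The following lemma is proved in the Appendix.

*Lemma 1:* There is $S=Cq^{D+1}\ge1$ such that, for all $i$ and all $t_j\in[0,1]$,

$$\Big\|\prod_{j=i}^J(I-t_jG_j)\Big\|\le S.$$

The kernel of this operator has negligible variation outside the ball of radius $k^3\sigma_i$.

The taper allows the nonlinear rule to be replaced, at each point, by one of these linear schemes.

*Lemma 2:* Fix $x$, and put $t_j=\chi_j(x)$ and $\Pi_{i,n}=\prod_{j=i}^{n-1}(I-t_jG_j)$. For $0\le i\le n\le J$, and for $U=I$ or $U=I-G_n$,

$$|Ur_n(x)-U\Pi_{i,n}r_i(x)|\le\varepsilon/8,\qquad \|r_n\|\le S+1. \tag{13}$$

Moreover, for $n<J$,

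$$x\in V_{n+1}\ \Longrightarrow\ t_n>0\ \text{ and }\ |(I-G_n)r_n(x)|>\varepsilon/2. \tag{14}$$

*Proof:* We use induction on $n$, so that $\|r_j\|\le S+1$ for $j<n$. Write $r_{j+1}=(I-t_jG_j)r_j-e_j$, where

$$e_j=\Delta x_j^D\sum_z(\chi_j(z)-t_j)\,\hat r_j(z)\,g(\cdot-z;\sigma_j)+t_j(Q_j-G_j)r_j.$$

Clearly $\|e_j\|\le CS$. We claim that

$$|e_j(y)|\le C\varepsilon k^3/R\qquad\text{for }|y-x|\le k^3\sigma_j. \tag{15}$$

The last term of $e_j$ is negligible by (3), and so is the contribution of the nodes with $|z-y|>k\sigma_j$. For the other nodes, $|\chi_j(z)-t_j|\le2k^3/R$. If this difference is not zero, then $z$ or $x$ is farther than $R\sigma_j$ from $V_j$. The field of $z$ in (2) then misses $V_j$, so $|\hat r_j(z)|\le\varepsilon$. This proves (15).

Iterating the recursion gives

$$Ur_n=U\Pi_{i,n}r_i-\sum_{j=i}^{n-1}U\Pi_{j+1,n}e_j.$$

By Lemma 1 and (15), the modulus of the sum at $x$ is at most $CJS\varepsilon k^3/R\le C\varepsilon/k\le\varepsilon/8$. Taking $U=I$ and $i=0$, and letting $x$ vary, gives $\|r_n\|\le S+1$. This closes the induction.

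For (14), write

$$r_{n+1}(x)=(1-t_n)\,r_n(x)+t_n\,(I-G_n)r_n(x)-e_n(x).$$

If $t_n<1$, then $|r_n(x)|\le\varepsilon_n$. By (15), $|e_n(x)|\le\varepsilon/(2J)$. Hence $|r_{n+1}(x)|\le\varepsilon_{n+1}$ whenever $t_n=0$ or $|(I-G_n)r_n(x)|\le\varepsilon/2$. ■

### C. Units Are Inserted Only Near Fine Detail

An insertion alters the residual nearby, and could in principle provoke an endless cascade of further insertions. The next theorem excludes this. Put $h_i=\sigma_i/k$ and

$$B_i=\{x:|f(x)-P_{h_i}f(x)|>\varepsilon/(8S)\}.$$

These sets do not depend on the history of the growth. Let $p$ be the least integer with $4^{p/q}\ge16D\|P\|k^2S(S+1)$, and let $m=2p+\lceil\sqrt{q\ell}\,\rceil$. Then

$$m\le kq,\qquad 2^{m/q}\le k^C\,2^{\sqrt{\ell/q}}. \tag{16}$$

*Theorem 2:* If $m\le n<J$ and $x\in V_{n+1}$, then $\operatorname{dist}(x,B_i)\le k^3\sigma_i$ for some $i$ with $n-m\le i\le n$.

*Proof:* Suppose that there is no such $i$. With the notation of Lemma 2, put $T_i=(I-G_n)\Pi_{i,n}$.

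For $j<i$, the layer $a_j$ is the convolution of $g(\cdot;\sigma_j/\sqrt2)$ with a function bounded by $CS$. After rescaling to $\sigma_j=1$, the multiplier of $I-P_{h_i}$ has bounded derivatives up to order $D$ and vanishes for $|\xi|\le k$. By (12), $(I-P_{h_i})a_j$ is therefore negligible. It follows that, up to a negligible function,

$$r_i=P_{h_i}r_i+(I-P_{h_i})f.$$

By Lemma 1 and our supposition, $|T_i(I-P_{h_i})f(x)|$ is at most $\varepsilon/8$ plus a negligible term. Together with (13), this gives

$$|(I-G_n)r_n(x)|\le\varepsilon/4+|T_iP_{h_i}r_i(x)|+\text{negligible} \tag{17}$$

for every $i\in[n-m,n]$.

Put $\theta=1/(8\|P\|S(S+1))$. By (11), for $l\ge0$ the operator $I-G_{i+p+l}$ has norm at most $\theta\,4^{-l/q}$ on functions with spectrum in $[-2/h_i,2/h_i]^D$. There are two cases.

*Case 1: $t_i<1$ for some $i\in[n-m,n-p]$.* Then $|r_i|\le\varepsilon$ on the ball of radius $R\sigma_i$ about $x$. Using the factor $I-G_n$, we get $\|T_iP_{h_i}\|\le S\theta\|P\|\le1/8$. The kernel of $T_iP_{h_i}$ has negligible variation beyond the radius $2k^3\sigma_i<R\sigma_i$. The middle term of (17) is thus at most $\varepsilon/8$ plus a negligible term.

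*Case 2: $t_j=1$ for all $j\in[n-m,n-p]$.* Take $i=n-m$. Then $T_i$ contains the factors $I-G_{i+p+l}$ for $0\le l\le m-2p$. The product of its other factors has norm at most $S$, and all the factors commute. Therefore

$$\|T_iP_{h_i}r_i\|\le S\,\theta\,2^{-(m-2p)^2/q}\,\|P\|\,(S+1)\le\varepsilon/8.$$

In both cases (17) contradicts (14). ■

### D. Free Networks Carry Little Fine Detail

A unit of width $\tau$ and amplitude $e^L$ is visible up to a distance of order $\tau\sqrt L$, and up to a frequency of order $\sqrt L/\tau$. Treating the units separately would therefore allow $L^D$ cells of detail per unit. We show that one factor $L$ can be removed when the whole network is bounded.

Let $Z(F)$ be the number of sign changes per period of a periodic function $F$, counted cyclically. It is lower semicontinuous under pointwise convergence. We use the theorem of Sturm and Pólya [14]: if $F$ is periodic, bounded, and piecewise continuous, convolution with a Gaussian does not increase $Z(F)$. The next lemma is the periodic form of a zero count of Kalai, Moitra, and Valiant [15].

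*Lemma 3:* If $F$ is the sum of a real trigonometric polynomial of degree at most $M$ and $n$ periodized Gaussians with real amplitudes, then $Z(F)\le2M+2n$.

*Proof:* The case $n=0$ is classical. By semicontinuity, the widths may be assumed distinct. Let $\tau$ be the smallest. Then $F=g(\cdot;\tau)*(F_1+w\delta)$, where $\delta$ is a periodized point mass and $F_1$ has the same form as $F$ with $n-1$ Gaussians.

On an interval of length $\eta$ about the point mass, replace $F_1$ by the constant $w/\eta$. This adds at most two sign changes. Convolve with $g(\cdot;\tau)$ and let $\eta\to0$. We obtain $Z(F)\le Z(F_1)+2$, and induction applies. ■

We now compare with a cosine, as in a classical proof of Bernstein's inequality. The cosine uses up all $2M$ sign changes that the band-limited part can supply, however large that part may be.

*Lemma 4:* Let $v=b+u$ on $\mathbb R$, with $\|v\|\le1$. Suppose that $b$ is a real Schwartz function with spectrum in $[-\pi/H,\pi/H]$, where $H=k^6$, and that $u$ is a real linear combination of $n$ Gaussians. Then $v-P_1v$ is negligible on all but at most $k^9n$ of the intervals $[l,l+1]$, $l\in\mathbb Z$.

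*Proof:* Put $\kappa=k^2$. We first show that

$$|v^{(\kappa)}|\le4\,(20\kappa/H)^\kappa\quad\text{outside }20(\kappa+1)n\text{ intervals of length }H/5. \tag{18}$$

For this purpose, rescale so that $H=1$. Let $v_M$ be the periodization of $v$ with period $2M$. For large integers $M$, we have $\|v_M\|\le2$. The periodization of $b$ is a trigonometric polynomial of degree at most $M$, and so is $\cos\pi(t-\phi)$.

Put $w=v_M^{(\kappa)}$ and $A=2(20\kappa)^\kappa$. Call $t$ *tame* if $|w(t)|\le A$. By the mean value theorem for the $\kappa$th difference with step $1/(10\kappa)$, every interval of length $1/10$ contains a tame point.

Fix $\phi\in\{0,\frac15,\dots,\frac95\}$ and a sign, and consider

$$F(t)=\pm w(t)-2A\cos\pi(t-\phi).$$

The derivative $w$ is a limit of difference quotients, each containing at most $(\kappa+1)n$ periodized Gaussians. Lemma 3 gives $Z(F)\le2M+2(\kappa+1)n$.

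At a tame point within $1/5$ of $\phi+l$, with $l\in\mathbb Z$, the sign of $F$ is $(-1)^{l+1}$, because $\cos(\pi/5)>1/2$. This accounts for $2M$ sign changes. Suppose that $l$ is even and that $\pm w(t)>2A$ at some $t$ within $1/10$ of $\phi+l$. Then $F(t)>0$, whereas $F<0$ at tame points within $1/10$ on either side of $t$. This gives two additional sign changes. Hence at most $(\kappa+1)n$ even values of $l$ per period have this property.

There are twenty choices of $\phi$ and of the sign. So, in each period, the set $\{|w|>2A\}$ meets at most $20(\kappa+1)n$ of the intervals $[\frac j5-\frac1{10},\frac j5+\frac1{10}]$. Letting $M\to\infty$ proves (18).

Return to the original scale, and put $\rho=k^5$. Let $x$ be farther than $\rho$ from the intervals in (18). The excluded points meet at most $k^9n$ unit intervals. Let $v_0$ be the Taylor polynomial of $v$ at $x$ of degree $\kappa-1$. For $|t|\le\rho$,

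$$|(v-v_0)(x+t)|\le4(20e\rho/H)^\kappa,$$

which is negligible. In particular $|v_0|\le2$ there. Chebyshev's growth bound [16] then gives $|v_0(x+t)|\le2(2|t|/\rho)^\kappa$ for $|t|\ge\rho$.

The integral of $(2|t|/\rho)^\kappa e^{-c\sqrt{|t|}}$ over $|t|\ge\rho$ is negligible, because $\sqrt\rho=\kappa\sqrt k$. Finally, $P_1$ reproduces polynomials. Thus $(I-P_1)v(x)=(I-P_1)(v-v_0)(x)$ is negligible. ■

*Theorem 3:* Let $s$ be a network of type $(N,L)$, with arbitrary centers and widths, such that $N\le2^k$ and $\|s\|\le2$. For every $h>0$, the set

$$\{x:|s(x)-P_hs(x)|>4^{-k}\}$$

can be covered by $k^CNL^{D-1}$ cubes of side $h$.

*Proof:* By dilation we may take $h=1$. Put $H=k^6$ and $\Lambda=L+k^2$. Call a unit *wide* if $\tau_i^2\ge8H^2\Lambda$, and *narrow* otherwise. A narrow unit has modulus at most $e^{-k^2}$ at distances of $3H\Lambda$ or more from its center.

Single out one coordinate, and write $x=(t,y)$ and $x_i=(t_i,y_i)$. Divide the $y$ space into unit cubes $Y$. Let $n_Y$ be the number of narrow units with $\operatorname{dist}(y_i,Y)\le3H\Lambda$. When $D=1$, there is a single $Y$, and all narrow units are counted. Then

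$$\sum_Yn_Y\le CN(H\Lambda)^{D-1}. \tag{19}$$

Fix $Y$, and retain these $n_Y$ units together with all the wide ones. Let $N'\le N$ be the number retained. If $N'=0$, then $s$ is negligible on $\mathbb R\times Y$. Otherwise define

$$s_\alpha(t)=\sum_{i\text{ retained}}\alpha_ie^{-(t-t_i)^2/\tau_i^2},\qquad \mathcal K=\{\alpha\in\mathbb R^{N'}:\ \max_i|\alpha_i|\le e^L,\ \|s_\alpha\|\le3\}.$$

The set $\mathcal K$ is compact, convex, and symmetric, and it has nonempty interior. For each $y\in Y$, the function $s(\cdot,y)$ differs negligibly from some $s_\alpha$ with $\alpha\in\mathcal K$.

Take any $\alpha\in\mathcal K$. By the univariate form of (10), replacing the wide part of $s_\alpha$ by its image under $P_H$ makes a negligible change. Lemma 4 applies to one fourth of the resulting function. For an interval $E=[l,l+1]$, introduce the seminorm

$$|\alpha|_E=\sup_E|s_\alpha-P_1s_\alpha|.$$

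We have shown that there is a negligible $\nu$ such that each $\alpha\in\mathcal K$ satisfies $|\alpha|_E\le\nu$ for all but $k^9n_Y$ intervals $E$.

The exceptional intervals must now be made independent of $\alpha$. Choose $\alpha^1,\dots,\alpha^{N'}\in\mathcal K$ whose determinant has maximal modulus (an Auerbach basis). By Cramer's rule, every element of $\mathcal K$ is a combination of them with coefficients in $[-1,1]$. Consider the random element

$$\alpha=\frac1{N'}\sum_j\pm\alpha^j\in\mathcal K,$$

with independent uniform signs. If $|\alpha^j|_E>N'\nu$ for some $j$, then $|\alpha|_E>\nu$ with probability at least $1/2$, as is seen by reversing the $j$th sign. Taking expectations shows that there are at most $2k^9n_Y$ such intervals. On every other interval, $\sup_{\alpha\in\mathcal K}|\alpha|_E\le N^2\nu$, which is negligible.

Let $P^{(d)}$ be the univariate filter acting on coordinate $d$. By (19), $(I-P^{(d)})s$ is negligible outside $k^CN\Lambda^{D-1}$ unit cubes. It is bounded by $C$ everywhere. Since

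$$I-P_1=\sum_{d=1}^DP^{(1)}\cdots P^{(d-1)}(I-P^{(d)}),$$

the function $(I-P_1)s$ is negligible at distances greater than $k^3$ from all these cubes. As $\Lambda\le2k^2L$, the theorem follows. ■

### E. Counting the Units

*Proof of Theorem 1:* Put $W=NL^{D-1}$. By (8), $\|s\|\le2$. The network $s$ has three properties.

a) The set $\{|s|>\varepsilon/4\}$ is covered by at most $W$ balls of radius $\sigma_0$. Indeed, it lies within $\sqrt{L+\ln(4N/\varepsilon)}\le2^k$ of the centers.

b) Each set $\{|s-P_{h_i}s|>4^{-k}\}$ is covered by $k^CW$ cubes of side $h_i$. This is Theorem 3.

c) That set is empty for $i\ge3kq$. This follows from (10), since every width is then at least $k2^kh_i$.

If $c_0$ is small enough, (8) gives $\|(I-P_{h_i})(f-s)\|\le\varepsilon/(16S)$. Also $\varepsilon/(16S)\ge4^{-k}$. So $B_i$ is contained in the set in b), and $V_0$ is contained in the set in a).

Apply Theorem 2 with $n=4kq$. By (16) and c), $V_{4kq+1}$ is empty, and the growth stops.

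Consider first a layer $n\le m$. By (14), $V_{j+1}$ lies within $2R\sigma_j$ of $V_j$ for every $j$. All inserted units therefore lie within $CRq\sigma_0$ of $V_0$. By a), layer $n$ contains at most

$$W\,(CRq\sigma_0/\Delta x_n)^D\le k^CW2^{Dm/q}$$

units.

Consider next a layer $n+1$ with $n\ge m$. By Theorem 2, each of its units lies within $3R\sigma_i$ of some $B_i$ with $n-m\le i\le n$. By b), their number is at most

$$\sum_{i=n-m}^nk^CW\,(CR\sigma_i/\Delta x_{n+1})^D\le k^CW2^{Dm/q}.$$

There are at most $5k^2$ layers, so (16) yields (9). By (6) and (13), the amplitudes are at most $(S+1)k^{-D}\le Cq$. ■

Only a)–c) were used, so the same network also competes with an MRA. The next corollary covers the band-limited orthonormal wavelets of [17].

*Corollary 1:* Fix a finite family of real band-limited functions that are $O(e^{-c\sqrt{|x|}})$, and let all constants depend on it. Let $s=\sum_{i=1}^Nw_i\psi_i((\cdot-x_i)/\tau_i)$, with $\psi_i$ in the family, $N\le2^k$, $|w_i|\le2^k$, and $2^{-k}\le\tau_i\le1$. If (8) holds, the growth stops with size at most $k^CN2^{D\sqrt{\ell/q}}$.

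*Proof:* A term with $\tau_i\ge Ch$ is fixed by $P_h$. Any other term, and its image under $P_h$, is negligible at distances beyond $2k^3h$ from its center. This gives b) and c) with $W=N$. Property a) follows from the decay. ■

## IV. Application to Radial Ripples

We now show that both factors in (9) are needed, and that they are needed simultaneously. The targets are fields of circular ripples.

*Theorem 4:* Let $k^{13}\le L\le N\le2^k$. There is a smooth, compactly supported $f$ with $\|f\|\le1$ and the following properties.

1) Some admissible network of type $(N,L)$ is within $2^{1-2k}$ of $f$. In particular, it satisfies (8) for all allowed $\ell$ and $q$.

2) For all allowed $\ell$ and $q$, the growth (4)–(6) inserts at least $cNL^{D-1}2^{D\sqrt{\ell/q}}$ units.

3) There is $c_1(D)>0$ such that every network of type $(N',L')$ within $c_1$ of $f$, whatever its centers and widths, satisfies

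$$N'\,(L')^{D-1}\ge k^{-C}\,N\,L^{D-1}. \tag{20}$$

*Proof:* Let $a$ be a Gevrey function with values in $[0,1]$, supported in $[1,4]$ and equal to one on $[2,3]$. Put $n_0=\lfloor L/3\rfloor$, $T=\lfloor N/n_0\rfloor$, and $M=c_2L$, where the small constant $c_2$ is chosen below. Then $T\ge cN/L$ and $k^{12}\le M\le2^k$. Let $f$ be a sum of $T$ translates, with disjoint supports, of

$$f_0(x)=a(|x|)\cos(M|x|).$$

The set $\{|f|\ge1/2\}$ has measure at least $cT$.

*The competitor.* Put $r(y)=\sqrt{-\ln y}$ and $F(y)=a(r(y))\cos(Mr(y))$, with $F(0)=0$. Then $f_0(x)=F(e^{-|x|^2})$. The function $r$ is analytic near the support of $F$, so $a\circ r$ is Gevrey. On that support, Cauchy's estimate on discs of radius $j/M$ bounds the $j$th derivative of $\cos(Mr(y))$ by $(CM)^j$, for $1\le j\le3k$. Leibniz's rule gives $\|F^{(3k)}\|\le(CM)^{3k}$.

Jackson's theorem [16] states that, for $n\ge2j$, some polynomial of degree at most $n$ is within $(C/n)^j\|F^{(j)}\|$ of $F$ on $[0,1]$. For $c_2$ small, there is thus a polynomial of degree at most $n_0$ within $2^{-3k}$ of $F$. Removing its constant term at most doubles the error.

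The resulting polynomial is bounded by $2$ on $[0,1]$. By Bernstein's ellipse bound it is at most $2\cdot7^{n_0}\le e^L$ on the unit circle, and so are its coefficients. Substituting $y=e^{-|x|^2}$ gives $n_0$ concentric Gaussians, of widths $j^{-1/2}$ for $1\le j\le n_0$. Adding the $T$ translates proves 1).

*Concentration of the spectrum.* We claim that

$$\|(I+M^{-2}\nabla^2)^lf\|_{2}\le\sqrt T\,(Cl^4/M)^l,\qquad l\ge1. \tag{21}$$

With $r=|x|$, the operator $I+M^{-2}\nabla^2$ maps $A(r)e^{iMr}$ to $(\mathcal EA)(r)e^{iMr}$, where

$$\mathcal EA=\frac iM\Big(2A'+\frac{D-1}rA\Big)+\frac1{M^2}\Big(A''+\frac{D-1}rA'\Big).$$

Put $\lambda=Cl^2$, and measure a function $A$ supported in $[1,4]$ by $\max_{j\le n}\lambda^{-j}\|A^{(j)}\|$, with $n\le2l$. For $A=a$ and $n=2l$, this is at most $C$. Differentiation lowers $n$ by one and costs a factor $\lambda$. Division by $r$ costs a factor of at most $\sum_{j\ge0}(2l/\lambda)^j\le2$. Hence $\|\mathcal E^la\|\le(Cl^4/M)^l$. Taking real parts and adding the translates proves (21).

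*The size of the HRBF network.* Let $\rho_i=\prod_{j<i}(I-G_j)f$. The corresponding multiplier is

$$\mu_i(|\xi|)=\prod_{j<i}\big(1-e^{-\sigma_j^2|\xi|^2/2}\big).$$

Put $\zeta=|\xi|^2/M^2$. The function $1-e^{-t}$ increases and $(1-e^{-t})/t$ decreases, so $\mu_i(|\xi|)/\mu_i(M)$ lies between $1$ and $\zeta^i$. It thus differs from one by at most $\sum_{l=1}^JJ^l|\zeta-1|^l$. Plancherel's theorem and (21) give

$$\|\rho_i/\mu_i(M)-f\|_2\le C\sqrt T\,J^5/M,\qquad i\le J.$$

The points at which some of these differences exceeds $1/4$ in modulus form a set of measure at most $CTJ^{11}/M^2\le CT/k^2$. Consequently, there is a set $\Omega$ of measure at least $cT$ on which

$$|\rho_i|\ge\mu_i(M)/4\qquad\text{for all }i\le J. \tag{22}$$

Let $j_*$ be the last index with $\sigma_{j_*}M\ge k$, and put $n=\lfloor\sqrt{q(\ell-6)}\rfloor$. Then $j_*\le2kq$ and $n\le k$, so $j_*+n<J$. The factors with $j\le j_*$, evaluated at $M$, have product at least $1/2$. Since $1-e^{-t}\ge t/(1+t)$, the factor with index $j_*+l$ is at least $4^{-l/q}/(1+2k^{-2})$. Therefore

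$$\mu_i(M)\ge\tfrac14\,2^{-n^2/q}\ge16\varepsilon\qquad\text{for }i\le j_*+n.$$

Let $x\in\Omega$ and $i\le j_*+n$. If $x\in V_j$ for all $j<i$, then $t_j=1$ for those $j$. By (13) and (22), $|r_i(x)|\ge4\varepsilon-\varepsilon/8$, so $x\in V_i$. By induction, $\Omega\subset V_{j_*+n}$.

Layer $j_*+n$ thus has a unit at a nearest node to every point of $\Omega$. Its spacing is at most $2^{1-n/q}/M$, so it contains at least $cTM^D2^{Dn/q}$ units. Since $n/q\ge\sqrt{\ell/q}-4$, this proves 2).

*Other networks.* Take $h=4\sqrt D/M$. The multiplier of $P_h$ vanishes for $|\xi|>M/2$. By (21) with $l=1$, $\|P_hf\|_2\le C\sqrt T/M$. Hence $|f-P_hf|\ge1/4$ on a set of measure at least $cT$.

Put $c_1=1/(8+8\|P\|)$. A network $s'$ within $c_1$ of $f$ satisfies $|s'-P_hs'|\ge1/8$ on the same set. If $N'>2^{Dk}$, then (20) is trivial. Otherwise Theorem 3, with $Dk$ in place of $k$, gives

$$cT\le k^CN'(L')^{D-1}h^D,$$

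which is (20). ■

## V. Discussion

### A. Structural Aspects

The halving of the scale is presented in [1] as a somewhat arbitrary choice. Theorems 1 and 4 quantify its effect on the tapered rule. With $q=1$, the competitor needs to be more accurate only by a constant factor, and the worst-case overhead due to the local means is $2^{D\sqrt{\log_2(1/\varepsilon)}}$.

With $q=\lceil\ell\rceil$, that factor is at most $2^D$, while the accuracy gap in (8) becomes a power of $\log(1/\varepsilon)$. If the competitor has amplitudes at most $2^{Ck}$, the size is then at most $k^CN$. By Corollary 1, the same bound holds against $N$ band-limited wavelets.

### B. Size of the Coefficients

Fitting overlapping Gaussians by least squares can produce large weights of opposite signs. The results above measure what such weights can achieve. Apply Theorem 1 with $f=s$ and $q=\lceil\ell\rceil$. Every admissible network bounded by one can then be replaced, within $\varepsilon$, by a network with amplitudes at most $Ck$ and at most $k^CNL^{D-1}$ units. By (20), this cannot be improved beyond powers of $k$ when $k^{13}\le L\le N$.

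On the line, even amplitudes as large as $\exp(2^k)$ therefore save only a power of $k$. For surfaces, where $D=2$, the largest possible saving is proportional to the number of digits in the amplitudes, up to powers of $k$.

### C. General Remarks

Theorem 1 implies termination for every continuous target that is bounded by one and vanishes at infinity. Indeed, for fixed $\varepsilon$ and $q$, some finite Gaussian network with widths at most one satisfies (8), and it is admissible for all large $k$. Since $f$ need only be a Borel function, arbitrary measurement errors within the margin (8) are also covered.

The theorem transfers to sufficiently dense samples. Suppose that every point is within $2^{-5k}$ of a locally finite set of data sites, and let $f$ be the nearest-neighbor extension of data bounded by one. For an admissible $s$ and $h=2^{-3k}$, (10) shows that $s-P_hs$ is negligible. The function $P_hs$ has Lipschitz constant at most $C\|s\|/h$. So $s$ varies by at most $C4^{-k}(1+\|s\|)$ between a point and its nearest site. If $s$ fits the data within half the margin (8), it follows first that $\|s\|\le2$, and then that (8) holds.

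The results have several limits. They concern the rule (4)–(6), and no claim is made for the unmodified rule of [1]. The competitor must fit on all of $\mathbb R^D$, so networks that fit on a bounded domain and become large outside it are not covered. Sparse samples and unbounded noise are not treated. The powers of $k$ have not been optimized and are too large to guide an implementation. Finally, sharpness in $L$ is asserted only in the range of Theorem 4.

## VI. Conclusion

The size of a tapered HRBF network has been compared with that of the smallest admissible Gaussian network that fits the same target somewhat more accurately. The worst-case ratio, up to logarithmic factors, is the product of two terms. One comes from the local means and can be removed by decreasing the scale more slowly. The other comes from large, canceling amplitudes in the competitor, and no network with small amplitudes can avoid it. Against competitors with polynomially bounded amplitudes, a single local sweep with slowly decreasing scale loses only logarithmic factors.

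## APPENDIX
## STABILITY OF THE DAMPED SCHEME

We prove Lemma 1. Since $I-t_jG_j=(1-t_j)I+t_j(I-G_j)$, the product is a convex combination of the operators $\prod_{j\in A}(I-G_j)$, with $A\subset\{i,\dots,J\}$. It is enough to treat these. By telescoping,

$$\prod_{j\in A}(I-G_j)=I-\sum_{j\in A}G_j\prod_{j'\in A,\ j'>j}(I-G_{j'}). \tag{23}$$

Consider the term for which $A$ has $n$ elements greater than $j$. After rescaling to $\sigma_j=1$, its multiplier is

$$\mu(\xi)=e^{-|\xi|^2/2}\prod_{l=1}^n\big(1-e^{-\lambda_l^2|\xi|^2/2}\big),\qquad\lambda_l\le2^{-l/q}.$$

The $l$th factor of the product is at most $\min\{1,\lambda_l^2|\xi|^2/2\}$. Its derivatives of orders $1,\dots,D$ are bounded by $C\lambda_l$, and $\sum_l\lambda_l\le2q$.

In each term of a derivative of $\mu$ of order at most $D$, at most $D$ factors are differentiated. If $n>D$, one of the last $D+1$ factors is therefore left unchanged, and it is at most $C4^{-n/q}|\xi|^2$. It follows that

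$$\|\mu\|_{H^D}\le Cq^D4^{-n/q}.$$

This also holds for $n\le D$, where $4^{-n/q}\ge4^{-D}$. Different terms of (23) have different values of $n$. By (12), the norm of (23) is at most

$$1+Cq^D\sum_{n\ge0}4^{-n/q}\le Cq^{D+1}.$$

For the localization, expand the product completely. Besides the identity, there are at most $2^{J+1}$ terms. Each is, up to sign, convolution with a normalized Gaussian of squared width at most $2\sum_{j\ge i}\sigma_j^2\le4q\sigma_i^2$. Their total variation outside the ball of radius $k^3\sigma_i$ is at most $C2^{5k^2}\exp(-k^5/8)$, which is negligible. ■
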